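# When Case-Based Optimization Needs No Ambition

Claude

*Autonomous unpublished manuscript*

Gilboa and Schmeidler (1996) proved that a case-based decision maker facing a multi-armed bandit learns to choose optimally if her aspiration level tracks the best average payoff and is raised ambitiously on an infinite but sparse set of periods. Assuming finite means, we show that sparseness is necessary under their rule, but that ambition can be dropped entirely if no suboptimal act has payoffs bounded below. If instead the speed of adjustment tends to zero while eventually exceeding $c/t$ for some $c>1/2$, ambition can be dropped whenever the suboptimal acts have positive finite variance. The constant $1/2$ is sharp. For the original rule with a unique optimal act, we also obtain almost sure rates. With normal payoffs and no ambition, regret is asymptotic to an explicit multiple of $\sqrt{\log t}$. *Journal of Economic Literature* Classification Numbers: C61, D81, D83.

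## 1. INTRODUCTION

A case-based decision maker judges an act by adding up the amounts by which its past payoffs exceed her aspiration level. She never sets out to experiment, and leaves an act only when it disappoints her. Whether she finds the best act therefore depends on how her aspirations move.

Gilboa and Schmeidler (1996) combined two properties. The decision maker is *realistic*: her new aspiration level is normally a weighted average of the old one and the best average payoff. She is also *ambitious*: either she starts from a very high level, or she raises it above the best average on an infinite set of periods of density zero. Their main theorem says that realism and the second kind of ambition lead, with probability 1, to optimal choices with limit frequency 1. On their reading, ambition supplies the experimentation and realism winds it down, so that both are needed.

We show that when payoffs are risky, realism can do both jobs. Suppose that the decision maker has settled on one act and has chosen it $t$ times. A bad payoff lowers its average by an amount of order $1/t$. The aspiration level follows with a lag, so it is briefly left above the average. The gap is tiny, but the case-based criterion multiplies it by the number of cases. The effect of a disappointment thus does not fade with experience, and a large enough disappointment sends her back to an abandoned act.

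Our first result concerns the original rule and assumes only finite means. If no suboptimal act has payoffs bounded below, choice is almost surely optimal in the limit if and only if the set of ambitious periods is sparse. This set may be empty, and the initial aspiration level is arbitrary. The condition on payoffs cannot simply be deleted, since an act with payoffs bounded below can trap a decision maker who is ambitious only finitely often.

Our second result removes this trap without restoring ambition. If aspirations adjust more and more slowly, small disappointments can accumulate. It is enough, for example, to let the aspiration level be the arithmetic mean of its initial value and the best averages of all periods so far. This rule has no weight to tune and no schedule of experiments. It leads to optimal choice almost surely whenever the suboptimal acts have positive finite variance, as they do in a nondegenerate Bernoulli bandit. More generally, a speed of adjustment asymptotic to $c/t$ works if $c>1/2$ and can fail if $c<1/2$.

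Our third result gives rates for the original rule when the optimal act is unique. Under a condition on the lower tail of that act, an infinite sparse schedule produces a number of mistakes asymptotic to an explicit sequence. The sequence depends on neither the payoff distributions nor the size of the ambitious increase. With normal payoffs and no ambition, regret is almost surely asymptotic to an explicit multiple of $\sqrt{\log t}$. In the same problem, no schedule allowed by the original theorem achieves regret $o(\log t)$.

The closest earlier work is Gilboa and Schmeidler (1996) itself. Guerdjikova (2008) studied their rule with similarity between acts, where optimality generally fails. Tamatsukuri and Takahashi (2019) studied the same criterion under the name of risk-sensitive satisficing. Their finite-regret analysis needs an aspiration level placed between the two highest means. Shinriki, Kono, and Takahashi (2026) adjust the level from data and support the adjustment by simulation. Börgers and Sarin (2000) showed, in a different learning model, that moving aspirations can keep a learner switching among acts. We know of no earlier almost sure optimality theorem for a purely realistic case-based decision maker, and of no earlier rate for the Gilboa–Schmeidler rule.

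In the bandit literature, experimentation on a sparse schedule goes back to Robbins (1952). Cowan and Katehakis (2015) obtain arbitrarily slow almost sure growth of regret by building the desired growth function into the policy. Choosing the best average with no experimentation is known to fail (Banihashem *et al.*, 2023). Our unambitious decision maker has no forced choices, no exploration bonus, and no need to randomize.

Section 2 recalls the decision rule and the theorem to be improved. Section 3 states the model and the results, and Section 4 discusses their scope. The Appendix contains the proofs.

## 2. BACKGROUND

2.1. *Case-Based Choice in a Repeated Problem.* In the theory of Gilboa and Schmeidler (1995), memory consists of cases, each recording a problem, an act, and a result. An act is evaluated by summing, over the cases in which it was chosen, the utility of the result minus the current aspiration level. Each term is weighted by the similarity of the past problem to the present one.

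When the same problem recurs, all weights are equal. An act chosen $K$ times with average payoff $\overline X$ then has value $K(\overline X-H)$ at aspiration level $H$, and an untried act has value zero. Among unsatisfactory acts, this criterion favors those that have been chosen less often.

2.2. *The Optimality Theorems.* Gilboa and Schmeidler (1996) assume finite variances and a constant weight on the old aspiration level. Their Theorem 1 has no ambitious periods. It gives optimality with probability at least $1-\varepsilon$, provided that the initial level exceeds a bound depending on $\varepsilon$ and on the unknown distributions. Their Theorem 2 gives optimality with probability 1 from any initial level, provided that the set of ambitious periods is infinite and sparse.

## 3. MODEL AND RESULTS

The set of acts is $A=\{1,\dots,n\}$. Act $i$ has a payoff distribution $F_i$ with finite mean $\mu_i$. Put $\Delta_i=\max_j\mu_j-\mu_i$, and let $I=\{i:\Delta_i=0\}$ be the set of optimal acts. We assume $I\ne A$. An act is *bounded below* if the support of its distribution is.

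Let $X_{i,k}$, for $i\in A$ and $k\ge1$, be independent with $X_{i,k}\sim F_i$. The $k$th choice of act $i$ pays $X_{i,k}$. In period $t\ge1$ the aspiration level is $H_t$, the act chosen is $a_t$, and its payoff is $x_t$.

Let $K_i(t)$ be the number of choices of $i$ before period $t$. When it is positive, let $\overline X_i(t)$ be their average payoff. Define
$$M_t=\max\{\overline X_i(t):K_i(t)>0\}\quad(t\ge2),\qquad U_i(t)=\sum_{s<t:\,a_s=i}(x_s-H_t).$$
The decision maker chooses $a_t\in\arg\max_iU_i(t)$. Ties are broken by any rule that depends on the observed history and on a randomization independent of the $X_{i,k}$. This is the usual representation of the measures that Gilboa and Schmeidler call consistent.

An adjustment rule consists of an initial level $H_1\in\mathbb R$, weights $\alpha_t\in(0,1)$, a number $h>0$, and a set $N_A\subseteq\{2,3,\dots\}$ of ambitious periods. For $t\ge2$,
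$$H_t=\begin{cases}M_t+h&\text{if }t\in N_A,\\ \alpha_tH_{t-1}+(1-\alpha_t)M_t&\text{if }t\notin N_A.\end{cases}$$
The original rule has $\alpha_t\equiv\alpha$. A set of periods is *sparse* if it has density zero. In particular, finite sets are sparse.

A *mistake* is a period in which a suboptimal act is chosen. The number of mistakes and the *regret* before period $t$ are
$$L_t=\sum_{j\notin I}K_j(t),\qquad R_t=\sum_{j\notin I}\Delta_jK_j(t).$$
Let $\mathrm{Opt}$ be the event that $L_t/t\to0$. Unless stated otherwise, the results hold for every $H_1$, every $h$, and every tie-breaking rule.

**THEOREM 1.** *Let $\alpha_t\equiv\alpha\in(0,1)$.*

(a) *Suppose that $N_A$ is sparse. If $N_A$ is infinite, or if no suboptimal act is bounded below, then $P(\mathrm{Opt})=1$.*

(b) *If $N_A$ is not sparse, then $P(\mathrm{Opt})=0$.*

(c) *Suppose that $N_A$ is finite and that act $j$ is bounded below. There is a number $B$, depending only on $F_j$ and the adjustment rule, with the following property. If $P(a_1=j)>0$ and $P(X_{i,1}\le-B)>0$ for all $i\ne j$, then with positive probability no act other than $j$ is chosen more than once.*

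The case of infinite $N_A$ in (a) is the theorem of Gilboa and Schmeidler, whose argument makes no real use of the variances. Parts (b) and (c) show that their schedules are exactly those that work for all distributions and tie-breaking rules. The other case of (a) shows that for normal payoffs, for instance, their Theorem 1 holds with $\varepsilon=0$ and with no condition on the initial level.

The next result covers bounded payoffs as well.

**THEOREM 2.** *Let $N_A=\varnothing$ and $\alpha_t\to1$.*

(a) *If $\liminf_t t(1-\alpha_t)>1/2$ and every suboptimal act has positive finite variance, then $P(\mathrm{Opt})=1$.*

(b) *Suppose that $\limsup_t t(1-\alpha_t)<1/2$ and that act $j$ has finite variance. If $H_1$ is sufficiently low and $P(a_1=j)>0$, then with positive probability $j$ is chosen in every period.*

Part (a) includes $\alpha_t=1-1/t$, which is the rule
$$H_t=\frac{H_1+M_2+\dots+M_t}{t}.$$

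To state the rates, return to a constant $\alpha$ and write $N_A=\{t_1<t_2<\cdots\}$, with $t_{k+1}=\infty$ if $t_k$ is the last element. Define
$$\lambda_k=\frac{\log(t_k/k)}{\log(1/\alpha)},\qquad D_k=\{t:\ t_k\le t<t_{k+1},\ t-t_k\le\lambda_k\}.$$
We call $D_k$ the $k$th *spell*. Let $\ell_t$ be the number of periods before $t$ that belong to a spell. It depends only on $\alpha$ and $N_A$.

Suppose that $I=\{1\}$, and put $\xi_k=\mu_1-X_{1,k}$. Fix $p\ge1$ with $E(\xi_1^+)^p<\infty$, noting that $p=1$ always qualifies. Let
$$e_t=\min\Big\{t^{1/(p+1)},\ 1+\max_{k\le t}\xi_k^+\Big\}.$$
Constants implicit in $O(\cdot)$ may depend on the realization.

**THEOREM 3.** *Assume the hypotheses of Theorem 1(a), and let $I=\{1\}$. The following hold almost surely.*

(a) $(1-o(1))\,\ell_t-O(1)\le L_t\le(1+o(1))\,\ell_t+O(e_t)$.

(b) *If $N_A$ is infinite and $e_t=o(\ell_t)$, then $L_t\sim\ell_t$. If also $t_{k+1}-t_k\to\infty$, then*
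$$R_t\sim\frac{n-1}{\sum_{j\ne1}1/\Delta_j}\;\ell_t .$$

(c) *If $N_A$ is finite and $F_1$ is normal with variance $\sigma^2>0$, then*
$$R_t\sim(n-1)\,\sigma\alpha\sqrt{\frac{2\log t}{1-\alpha^2}} .$$

For example, if the ambitious periods are the squares, then for all distributions with finite means and a unique optimal act,
$$L_t\sim\frac{\sqrt t\,\log t}{2\log(1/\alpha)}.$$
If they are the powers of 2, and the optimal act is normal or bounded below, then
$$L_t\sim\frac{(\log t)^2}{2\log 2\,\log(1/\alpha)}.$$

## 4. DISCUSSION

4.1. The lag in the aspiration level is essential. Take $N_A=\varnothing$ and allow $\alpha=0$, so that $H_t=M_t$. Once all acts have been tried, the decision maker chooses the best average. With normal payoffs she can then stay with a suboptimal act forever, because the first payoffs of the other acts may lie below all its running averages. By Theorem 1(a), any $\alpha\in(0,1)$ reduces the probability of failure to zero.

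4.2. Theorem 2(a) needs risk. If a suboptimal act pays a constant above $H_1$ and is chosen first, a realistic aspiration level stays below that constant, and no other act is tried. Nor can the weights stay bounded away from 1, since the proof of Theorem 1(c) applies whenever $\sup_t\alpha_t<1$.

4.3. Ambition has a cost: no infinite sparse schedule has $\ell_t=o(\log t)$. If one did, then $k\le\ell_{t_k+1}=o(\log t_k)$. This would give $\lambda_k\sim\log t_k/\log(1/\alpha)$, and also $t_{k+1}\ge2t_k$ infinitely often. For large such $k$ we would have $\ell_{2t_k}\ge\lambda_k$, a contradiction. By Theorem 3(a), with a unique optimal act every such schedule has $\limsup_t R_t/\log t>0$ almost surely.

4.4. Our rates describe almost every realization, and we make no claim about expected regret. Rare histories with a very long stay at a bad act may dominate the expectation. Theorem 3(c) therefore does not conflict with the logarithmic lower bound of Lai and Robbins (1985). Cowan and Katehakis (2015) draw the same distinction. Their index policy also produces a factor $n-1$, and for the same reason: each suboptimal act contributes equally to regret.

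4.5. We do not settle the boundary case $t(1-\alpha_t)\to1/2$, the rates under varying weights, or the rates when several acts are optimal. Theorems 1 and 2 allow ties among the means.

## APPENDIX: PROOFS

We use the strong law, the law of the iterated logarithm, Kolmogorov's maximal inequality, Donsker's theorem, and the zero–one laws of Lévy and of Hewitt and Savage (see Durrett, 2019). We also use Harris's inequality: two events that are increasing in finitely many independent real random variables are nonnegatively correlated (Esary, Proschan, and Walkup, 1967).

**1. *Preliminaries.*** The plan is to show that an act can be abandoned forever only if the value of the chosen act tends to infinity, and then to exclude this. Claim 2 adapts the argument of Gilboa and Schmeidler. Claims 1 and 3 take the place of ambition.

Write $\overline U_t=\max_iU_i(t)=U_{a_t}(t)$, and let $O$ be the set of acts chosen infinitely often. Let $\mathcal F_t$ be generated by $a_1,x_1,\dots,a_{t-1},x_{t-1},a_t$. Given $\mathcal F_t$, the payoff $x_t$ has distribution $F_{a_t}$.

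We discard the null set on which the strong law fails for some sequence $(X_{i,k})_k$ or $(|X_{i,k}|)_k$. The average of every act that is ever chosen then converges, and the limit is $\mu_i$ if $i\in O$. Hence $M_t$ converges to the largest of these limits, which we denote by $m$, and $H_t$ is bounded.

**CLAIM 1.** *If $t+1\notin N_A$, then for every act $i$,*
$$U_i(t+1)\le\alpha_{t+1}\big[U_i(t)+\mathbf 1_{\{a_t=i\}}(x_t-H_t)\big],\tag{1}$$
*with equality if $\overline X_i(t+1)=M_{t+1}$.*

*Proof.* If $K_i(t+1)=0$, both sides vanish. Otherwise the bracket equals $K_i(t+1)(\overline X_i(t+1)-H_t)$. Multiply the identity
$$\overline X_i(t+1)-H_{t+1}=\alpha_{t+1}\big(\overline X_i(t+1)-H_t\big)+(1-\alpha_{t+1})\big(\overline X_i(t+1)-M_{t+1}\big)$$
by $K_i(t+1)$, and note that its last term is nonpositive. ∎

**CLAIM 2.** *Suppose that $\alpha_t\equiv\alpha$ and $N_A$ is sparse, or that $N_A=\varnothing$ and $\sum_t(1-\alpha_t)=\infty$.*

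(i) *We have $\liminf H_t\ge m$. For each $\eta>0$ there is an $r$ such that $|H_t-m|\le\eta$ for all large $t$ with $N_A\cap[t-r,t]=\varnothing$. In particular, $H_t\to m$ if $N_A$ is finite.*

(ii) *If $O\cap I\ne\varnothing$, then $\mathrm{Opt}$ holds.*

(iii) *If $O\ne A$, then $\overline U_t$ is bounded below, $N_A$ is finite, and $\mu_i=m$ for all $i\in O$.*

*Proof.* (i) For large $t$ we have $|M_t-m|\le\eta/2$. In every such period,
$$(m-\eta/2-H_t)^+\le\alpha_t(m-\eta/2-H_{t-1})^+.$$
If the period is not ambitious, then also
$$(|H_t-m|-\eta/2)^+\le\alpha_t(|H_{t-1}-m|-\eta/2)^+.$$
Iterate these inequalities, using the boundedness of $H_t$ and $\prod_t\alpha_t=0$.

(ii) Here $m\ge\max_i\mu_i$. Let $i$ be an act whose average tends to $m$, let $j\in O\setminus I$, and take $\eta<\Delta_j/2$. For large $t$ with $|H_t-m|\le\eta$,
$$U_i(t)\ge-2\eta t,\qquad U_j(t)\le-(\Delta_j-2\eta)K_j(t).$$
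If $j$ is chosen in such a period, then $K_j(t)\le2\eta t/(\Delta_j-2\eta)$. The remaining periods form a sparse set by (i). Hence $\limsup K_j(t)/t\le2\eta/(\Delta_j-2\eta)$, and we let $\eta\to0$. Acts outside $O$ have limit frequency zero as well.

(iii) An act outside $O$ has a bounded value, so $\overline U_t$ is bounded below. For $t\in N_A$ we have $\overline U_t\le-hK_{a_t}(t)$, and $K_{a_t}(t)\to\infty$. Thus $N_A$ is finite and $H_t\to m$. If some $i\in O$ had $\mu_i<m$, then $U_i(t)\to-\infty$. This is impossible because $U_i(t)=\overline U_t$ infinitely often. ∎

**CLAIM 3.** *Let $J$ be a nonempty proper subset of $A$. Assume one of the following.*

(i) *The weight is constant, $N_A$ is finite, and no act in $J$ is bounded below.*

(ii) *$N_A=\varnothing$, $\alpha_t\to1$, $\sum_t(1-\alpha_t)=\infty$, and no act in $J$ has a constant payoff.*

*Then $\overline U_t\to\infty$ almost surely on $\{O=J\}$.*

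*Proof.* By Claim 2 we may assume that the acts in $J$ have a common mean $\mu$. On $\{O=J\}$ we then have $H_t\to\mu$, and $\overline U_t$ is bounded below.

Fix an integer $C\ge1$. Choose $q>0$ and integers $k,T_0$ so that no period from $T_0$ on is ambitious and, with $r=nk$,
$$\gamma:=\min_{i\in J}P(X_{i,1}\le\mu-2q)>0,\qquad kq\prod_{s=t+1}^{t+r}\alpha_s>2C\quad\text{for all }t\ge T_0.$$
In case (i), take $k=1$ and $q$ large. In case (ii), take $q$ small, then $k>4C/q$, and then $T_0$ large.

For $T\ge T_0$, let $E=E(C,T)$ be the event that $\overline U_t\le C$ infinitely often and that
$$a_t\in J,\qquad \overline U_t\ge-C,\qquad H_t\ge\mu-q\qquad\text{for all }t\ge T.$$
These countably many events cover the part of $\{O=J\}$ on which $\overline U_t\not\to\infty$. It suffices to show that $P(E)=0$.

For $t\ge T$, let $\Gamma_t$ be the event that, for each $s=t,\dots,t+r-1$, either $a_s\notin J$ or $x_s\le\mu-2q$. Successive conditioning gives $P(\Gamma_t\mid\mathcal F_t)\ge\gamma^r$.

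Suppose that $E$ and $\Gamma_t$ occur and that $\overline U_t\le C$. Then $x_s-H_s\le-q$ for $t\le s<t+r$. Among the $nk+1$ periods $t,\dots,t+r$, some act $i$ is chosen at least $k+1$ times. Let $u$ be the period of the $(k+1)$st of these choices. Iterating (1) gives
$$\overline U_u=U_i(u)\le C-kq\prod_{s=t+1}^{t+r}\alpha_s<-C,$$
contrary to the definition of $E$.

Thus $P(E\mid\mathcal F_t)\le1-\gamma^r$ whenever $t\ge T$ and $\overline U_t\le C$. On $E$ this happens infinitely often. Lévy's law says that $P(E\mid\mathcal F_t)\to1$ almost surely on $E$, so $P(E)=0$. ∎

**2. *Proof of Theorem* 1.** (a) If $N_A$ is infinite, Claim 2(iii) gives $O=A$, and Claim 2(ii) applies.

Let $N_A$ be finite. By (1), for all large $t$,
$$\overline U_{t+1}^{\,+}\le\alpha\big(\overline U_t^{\,+}+|x_t|+|H_t|\big).$$
The strong law gives $\sum_{s\le t}|x_s|=O(t)$. Summing the inequality therefore yields $(1-\alpha)\sum_{s\le t}\overline U_s^{\,+}=O(t)$, so $\overline U_t$ does not tend to infinity. By Claim 3,
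$$P(O=J)=0\quad\text{for every proper subset }J\text{ of }A\text{ in which no act is bounded below.}\tag{2}$$
This applies to every $J\subseteq A\setminus I$. Hence $O$ meets $I$ almost surely, and Claim 2(ii) completes the argument.

(b) Fix $j\notin I$. Since averages and aspiration levels are bounded, there is a $C$ with $U_j(t)\ge-CK_j(t)$ for all $t$. If $i$ is chosen in an ambitious period $t$, then
$$-hK_i(t)\ge U_i(t)\ge U_j(t)\ge-CK_j(t).$$
Apply this to the last ambitious period before $T$ in which $i$ is chosen, if there is one. It shows that $i$ is chosen in at most $1+(C/h)K_j(T)$ ambitious periods before $T$. Consequently
$$\#\big(N_A\cap[1,T)\big)\le n\big(1+(C/h)K_j(T)\big).$$
On $\mathrm{Opt}$ the right side is $o(T)$, which forces $N_A$ to be sparse.

(c) Let $b$ be a lower bound on the payoffs of $j$. Choose $b'$ so that, with positive probability, all running averages of $(X_{j,k})_k$ are at most $b'$. Let $T=\max(N_A\cup\{0\})$, and put
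$$b_-=\min\{H_1,b\},\qquad b_+=\max\{H_1,b'+h\},\qquad C=\max\Big\{hT,\frac{\alpha(b_+-b)}{1-\alpha}\Big\}.$$
Take $B>C-b_-$. By independence, there is positive probability that $a_1=j$, that the running averages of $j$ never exceed $b'$, and that $X_{i,1}\le-B$ for all $i\ne j$. We work on this event.

Suppose that no act other than $j$ has been chosen twice before period $t\ge2$. Since $-B<b$, we have $M_s=\overline X_j(s)$ and $H_s\in[b_-,b_+]$ for $2\le s\le t$.

Starting from $U_j(1)=0$, induction gives $U_j(s)\ge-C$ for $s\le t$. Indeed, $U_j(s)\ge-hT$ if $s$ is ambitious. Otherwise equality in (1) gives $U_j(s)\ge-\alpha(C+b_+-b)\ge-C$.

An act $i\ne j$ that has already been chosen has $U_i(t)\le-B-b_-<-C$, so it is not chosen in period $t$. Induction on $t$ finishes the proof. ∎

**3. *Proof of Theorem* 2.** Write $\varepsilon_t=1-\alpha_t$ and $W_{i,k}=\sum_{l\le k}(X_{i,l}-\mu_i)$.

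(a) We show that long runs of good payoffs repeatedly lift the aspiration level above its limit. It must then come down, and in a period in which it falls no act has a positive value. This will contradict Claim 3.

Choose $\beta\in(1/2,1)$, $\delta\in(0,1)$, and $T_0\ge2$ such that
$$\frac{\beta}{t-1}\le(1-\delta)\varepsilon_t\qquad\text{for }t>T_0.\tag{3}$$
In particular $\varepsilon_t\ge1/(2t)$ for these $t$, so $\sum_t\varepsilon_t=\infty$. Fix a nonempty $J\subseteq A\setminus I$. By Claim 2, it suffices to prove that $P(O=J)=0$, and we may assume that the acts in $J$ have a common mean $\mu$.

**CLAIM 4.** *There is a constant $c>0$ such that, for every $b>0$, almost surely infinitely many $N$ satisfy, for all $i\in J$,*
$$W_{i,k}\ge-cN^{\beta-1/2}k^{1-\beta}\qquad(1\le k\le N),\tag{4}$$
$$W_{i,k}\ge b\sqrt N\qquad(N/(2n)\le k\le2N).\tag{5}$$

*Proof.* Fix $i\in J$, with variance $\sigma_i^2$. For $l\ge0$, Kolmogorov's inequality bounds the probability that (4) fails for some $k\in(2^{-l-1}N,2^{-l}N]$ by
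$$\frac{\sigma_i^2\,2^{-l}N}{c^2N\,2^{-2(l+1)(1-\beta)}}\le\frac{2\sigma_i^2}{c^2}\,2^{-l(2\beta-1)}.$$
These bounds are summable in $l$. We can therefore choose $c$ so that (4) has probability at least $1/2$ for each $N$ and each $i\in J$.

By Donsker's theorem, the lower limit of the probability of (5) is at least the probability that a standard Brownian motion stays above $b/\sigma_i$ on $[1/(2n),2]$. This is positive.

Both events are increasing in the payoffs of $i$. By Harris's inequality and independence across acts, the probability that (4) and (5) hold for all $i\in J$ is bounded away from zero for large $N$. Hence they hold for infinitely many $N$ with positive probability.

Permuting the first $k_0$ vectors $(X_{i,k})_{i\in J}$ leaves $W_{i,k}$ unchanged for $k\ge k_0$. For large $N$, the conditions with $k<k_0$ hold automatically in (4) and do not appear in (5). The event that infinitely many $N$ qualify is thus invariant under finite permutations. By the Hewitt–Savage law it has probability 1. ∎

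Put $c'=2nc/\delta$ and $b=11c'$. Fix a realization with $O=J$ for which the conclusion of Claim 4 holds.

An act chosen most often before $t$ has been chosen at least $(t-1)/n$ times, and for large $t$ it belongs to $J$. Thus there is a $T\ge T_0$ such that, for each $t>T$,
$$M_t-\mu\ge W_{i,k}/k\quad\text{for some }i\in J\text{ and some }k\in[t/(2n),t].\tag{6}$$

Take $N>T$ satisfying (4) and (5), and let $y_t=c'N^{\beta-1/2}t^{-\beta}$. If $N$ is large, then $H_T-\mu\ge-y_T$. For $T<t\le N$, (4) and (6) give $M_t-\mu\ge-\delta y_t$. Also $y_{t-1}\le(1+\beta/(t-1))y_t$. So if $H_{t-1}-\mu\ge-y_{t-1}$, then (3) yields
$$H_t-\mu\ge-\Big[(1-\varepsilon_t)\Big(1+\frac\beta{t-1}\Big)+\delta\varepsilon_t\Big]y_t\ge-y_t.$$
By induction, $H_N-\mu\ge-c'/\sqrt N$.

For $N<t\le2N$, (5) and (6) give $M_t-\mu\ge b/(2\sqrt N)$. Moreover, $\rho:=\prod_{t=N+1}^{2N}\alpha_t\le e^{-1/4}<4/5$. Therefore
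$$\sqrt N\,(H_{2N}-\mu)\ge-\rho c'+(1-\rho)\frac b2\ge-c'+\frac b{10}>0.$$

Thus $H_t>\mu$ infinitely often. Since $H_t\to\mu$ by Claim 2, we have $H_t<H_{t-1}$ infinitely often. In such a period $M_t<H_t$, and hence $\overline U_t\le0$. Claim 3 now gives $P(O=J)=0$.

(b) Choose $\theta,\theta'$ with $\limsup t\varepsilon_t<\theta<\theta'<1/2$, and let $\pi_t=\prod_{s=2}^t\alpha_s$. Then $1/\pi_t=O(t^\theta)$. Put $d_t=W_{j,t-1}/(t-1)$. The law of the iterated logarithm gives $d_t=O(t^{-\theta'})$. Hence
$$S=\sup_{t\ge2}\Big(\sum_{s=2}^t\frac{\varepsilon_sd_s}{\pi_s}-\frac{d_t}{\pi_t}\Big)$$
is almost surely finite. It does not depend on $H_1$.

If only $j$ has been chosen before $t\ge2$, solving the recursion for $H_t$ gives
$$\frac{H_t-\overline X_j(t)}{\pi_t}=H_1-\mu_j+\sum_{s=2}^t\frac{\varepsilon_sd_s}{\pi_s}-\frac{d_t}{\pi_t}\le H_1-\mu_j+S.$$
For low $H_1$, the event $\{S<\mu_j-H_1\}$ has positive probability, and it is independent of $a_1$. If it occurs and $a_1=j$, then by induction $U_j(t)>0=U_i(t)$ for all $t\ge2$ and $i\ne j$. ∎

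**4. *Proof of Theorem* 3.** The idea is to reduce the process to two numbers: the dissatisfaction with the optimal act, and a threshold that it must reach to cause a mistake. The first obeys a linear recursion. The second is comparable to the number of mistakes already made.

By Theorem 1 we may assume that $\mathrm{Opt}$ holds. We also assume the strong law for $((\xi_k^+)^p)_k$. If $O\ne A$, Claim 2(iii) shows that $N_A$ is finite and $O=\{1\}$. Then $L_t$ and $\ell_t$ are bounded, and (a) holds. This case cannot arise in (b), and by (2) it has probability zero in (c).

So let $O=A$. Then $m=\mu_1$, $K_1(t)\sim t$, $L_t\to\infty$, and $M_t=\overline X_1(t)$ for large $t$. Define
$$Y_t=-U_1(t),\qquad w_t=\min_{j\ne1}\big(-U_j(t)\big).$$
Period $t$ is a mistake if $Y_t>w_t$, and only if $Y_t\ge w_t$. By Claim 1, for large $t$,
$$Y_{t+1}=\begin{cases}hK_1(t+1)&\text{if }t+1\in N_A,\\ \alpha\big[Y_t+\mathbf 1_{\{a_t=1\}}(H_t-x_t)\big]&\text{otherwise.}\end{cases}\tag{7}$$

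**CLAIM 5.** *There are $c,C>0$ with $cL_t\le w_t\le CL_t$ for large $t$. Suppose further that, for each $\eta>0$, the number of $s<t$ with $|H_s-\mu_1|>\eta$ is $o(L_t)$. Then $\Delta_jK_j(t)\sim R_t/(n-1)$ for every $j\ne1$.*

*Proof.* Since $H_t$ is bounded and $\liminf H_t\ge\mu_1$, there are $c_1,c_2>0$ such that
$$c_1K_j(t)\le-U_j(t)\le c_2K_j(t)$$
for $j\ne1$ and large $t$. Let $i,j\ne1$. Comparing their values at the last choice of $j$ before $t$ gives $K_j(t)\le1+(c_2/c_1)K_i(t)$ for large $t$. Thus each $K_j(t)$, $j\ne1$, has exact order $L_t$, and the first assertion follows.

For the second, take a small $\eta>0$. Let $s$ be the last period before $t$ in which $j$ is chosen and $|H_s-\mu_1|\le\eta$. By hypothesis, $s$ exists for large $t$, tends to infinity, and satisfies $K_j(s)=K_j(t)-o(L_t)\sim K_j(t)$. The choice in period $s$ implies
$$(\Delta_j-2\eta)K_j(s)\le(\Delta_i+2\eta)K_i(t).$$
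Letting $\eta\to0$ and exchanging $i$ and $j$, we get $\Delta_jK_j(t)\sim\Delta_iK_i(t)$. ∎

**CLAIM 6.** $L_t\le(1+o(1))\ell_t+O(e_t)$.

*Proof.* Choose $T$ so that (7) and the bounds on $w_t$ hold from $T$ on. Take $T\in N_A$ if $N_A$ is infinite, and take $T$ beyond $N_A$ otherwise. Define
$$g_t=\mathbf 1_{\{a_t=1\}}(H_t-x_t)^+,\qquad G_T=Y_T^+,\qquad G_{t+1}=\alpha(G_t+g_t).$$
If $N_A$ is finite, (7) gives $Y_s\le G_s$ for $s\ge T$. If it is infinite, then
$$Y_s\le G_s+ht_k\alpha^{s-t_k}\qquad(T\le t_k\le s<t_{k+1}).\tag{8}$$

At the $k$th choice of act 1 we have $g_t\le\xi_k^++O(1)$. By convexity,
$$G_{t+1}^p\le\alpha G_t^p+(1-\alpha)\Big(\frac{\alpha g_t}{1-\alpha}\Big)^p.$$
The recursion for $G_t$ and the sum of these inequalities give, respectively,
$$\max_{T\le s\le t}G_s=O\Big(1+\max_{k\le t}\xi_k^+\Big),\qquad\sum_{s=T}^tG_s^p=O(t).\tag{9}$$

Let $\nu$ be the number of mistakes $s\in[T,t)$ with $G_s\ge cL_s/2$. The $i$th of them has $G_s\ge c(i-1)/2$. So (9) gives both $\nu=O(1+\max_{k\le t}\xi_k^+)$ and $\nu^{p+1}=O(t)$. That is, $\nu=O(e_t)$. If $N_A$ is finite, this counts every mistake from $T$ on, and we are done.

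Let $N_A$ be infinite. Sparseness gives $\lambda_k\to\infty$. Since $Y_{t_k}\sim ht_k$ and $w_t=o(t)$, all but finitely many ambitious periods are mistakes. Hence $L_{t_k}\ge k/2$ for large $k$.

For such $k$, consider a mistake $s<t$ in $[t_k,t_{k+1})$ that is not counted by $\nu$. By (8), $ht_k\alpha^{s-t_k}\ge ck/4$. As $\alpha^{\lambda_k}=k/t_k$, this implies $s-t_k\le\lambda_k+d$ for a constant integer $d\ge0$.

Thus either $s\in D_k$, or $s$ is one of the $d$ periods following $D_k$. In the latter case $D_k$ has more than $\lambda_k$ elements, all preceding $s$. Since $\lambda_k\to\infty$, the latter mistakes number $o(\ell_t)$. ∎

**CLAIM 7.** *If $N_A$ is infinite, then $\liminf L_t/\ell_t\ge1$.*

*Proof.* The first $k$ spells contain at most $b_k=\sum_{i\le k}(1+\lambda_i)$ periods. From $t_i\le t_k$ and $k!\ge(k/e)^k$ we obtain
$$b_k\le k+k\lambda_k+\frac{k}{\log(1/\alpha)}=O(k\lambda_k).$$

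Fix $\eta\in(0,1/2)$, and suppose that $k$ is large and $L_{t_k}\le b_k$. Let $s\in D_k$ satisfy $s-t_k\le(1-\eta)\lambda_k$. If all periods in $[t_k,s)$ are mistakes, then (7) gives
$$Y_s=hK_1(t_k)\alpha^{s-t_k}\ge\tfrac12hk\,\alpha^{-\eta\lambda_k},\qquad\text{while}\qquad w_s\le C(b_k+\lambda_k)=O(k\lambda_k).$$
Since $\lambda_k\to\infty$, period $s$ is a mistake too. By induction all such $s$ are mistakes.

Hence there is a $k_0$ with the following property: if $k\ge k_0$ and $L_{t_k}\le b_k$, then mistakes make up at least a fraction $1-2\eta$ of every initial segment of $D_k$.

Given $t$, consider the largest $k\ge k_0$ with $t_k\le t$ and $L_{t_k}>b_k$. If it exists, the mistakes before $t_k$ outnumber the periods in the first $k$ spells, and the property applies to every later spell begun by $t$. If it does not exist, the property applies to every spell from $k_0$ on begun by $t$. In both cases $L_t\ge(1-2\eta)\ell_t-b_{k_0}$. ∎

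Since $\ell_t$ is bounded when $N_A$ is finite, Claims 6 and 7 prove (a) and the first assertion of (b).

If $t_{k+1}-t_k\to\infty$, the lengths of the spells tend to infinity. The number of ambitious periods before $t$ is then $o(\ell_t)$. By Claim 2(i), the additional hypothesis of Claim 5 holds. Therefore
$$L_t\sim\frac{R_t}{n-1}\sum_{j\ne1}\frac1{\Delta_j},$$
which completes (b).

For (c), we have $H_t\to\mu_1$, so $-U_j(t)\sim\Delta_jK_j(t)$ for $j\ne1$. Claim 5 gives
$$w_t\sim R_t/(n-1).\tag{10}$$
Put $v^2=\sigma^2\alpha^2/(1-\alpha^2)$ and $z_t=v\sqrt{2\log t}$. Choose $T$ beyond $N_A$ so that (7) holds, $w_t>0$, and $|H_t-\mu_1|\le1$ for $t\ge T$.

**CLAIM 8.** $\limsup R_t/z_t\le n-1$.

*Proof.* Define $Z_0=0$ and $Z_k=\alpha(Z_{k-1}+\xi_k)$. Each $Z_k$ is centered normal with variance at most $v^2$. The normal tail bound and the Borel–Cantelli lemma give $\max_{k\le t}Z_k\le(1+o(1))z_t$.

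Let $Q_t=Y_t-Z_{K_1(t)}$ for $t\ge T$. If $a_t=1$, then (7) gives $Q_{t+1}\le\alpha(Q_t+1)$. If $a_t\ne1$, then $Y_t\ge w_t>0$, so $Q_{t+1}\le Q_t$. Thus $Q_t$ is bounded above.

Let $s$ be the last mistake before $t$. Then $s\to\infty$, $R_t=R_s+O(1)$, and $w_s\le Y_s\le(1+o(1))z_t$. Now apply (10). ∎

**CLAIM 9.** $\liminf R_t/z_t\ge n-1$.

*Proof.* Almost surely $\max_{k\le t}|\xi_k|\le2\sigma\sqrt{\log t}$ for large $t$. By (7), there is therefore a nonrandom $\kappa$ such that, for large $t$, we have $|Y_s|\le\kappa z_t$ for all $s\in[T,t]$.

Fix $\eta\in(0,1/2)$ and an integer $r$ with $\alpha^r\kappa\le\eta$ and $\alpha^{2r}\le\eta$. Divide the draws of act 1 into blocks of length $r$, and set
$$B_i=\sum_{l=1}^r\alpha^{r-l+1}\xi_{ir+l}.$$
The $B_i$ are independent centered normal variables with variance $(1-\alpha^{2r})v^2\ge(1-\eta)v^2$. Hence
$$P\big(B_i>(1-\eta)z_t\big)\ge t^{-(1-\eta)-o(1)}.$$

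Call block $i$ *bad for $t$* if $t/4\le ir\le t/2-r$ and $B_i>(1-\eta)z_t$. The number of these blocks is binomial with mean at least $t^{\eta-o(1)}$. By the Chernoff bound and the Borel–Cantelli lemma, it almost surely exceeds $t^{\eta/2}$ for all large $t$. Since $K_1(t)\sim t$, these blocks, and the draw following each, are all drawn in periods in $[t/4,t)$ when $t$ is large.

Let $s$ be the period of the first draw of such a block $i$. If there is a mistake among $s,\dots,s+r$, the first one occurs when the number of past choices of act 1 lies in $[ir+1,(i+1)r]$. Different blocks therefore give different mistakes, all before $t$. By Claim 8 there are only $O(\sqrt{\log t})$ mistakes before $t$. So for large $t$, some bad block has $a_s=\dots=a_{s+r}=1$.

For this block, (7) and the choice of act 1 in period $s+r$ give
$$w_{s+r}\ge Y_{s+r}\ge\alpha^rY_s+B_i-\frac{\alpha}{1-\alpha}\ge(1-2\eta)z_t-\frac{\alpha}{1-\alpha}.$$
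Since $R_t\ge R_{s+r}$, (10) yields $\liminf R_t/z_t\ge(1-2\eta)(n-1)$. Let $\eta\to0$ along a sequence. ∎

Claims 8 and 9 give (c) and complete the proof of the theorem. ∎

## REFERENCES

BANIHASHEM, K., HAJIAGHAYI, M., SHIN, S., AND SLIVKINS, A. (2023). "Bandit Social Learning: Exploration under Myopic Behavior," arXiv:2302.07425.

BÖRGERS, T., AND SARIN, R. (2000). "Naive Reinforcement Learning with Endogenous Aspirations," *Int. Econ. Rev.* **41**, 921–950.

COWAN, W., AND KATEHAKIS, M. N. (2015). "Asymptotic Behavior of Minimal-Exploration Allocation Policies: Almost Sure, Arbitrarily Slow Growing Regret," arXiv:1505.02865.

DURRETT, R. (2019). *Probability: Theory and Examples*, 5th ed. Cambridge: Cambridge Univ. Press.

ESARY, J. D., PROSCHAN, F., AND WALKUP, D. W. (1967). "Association of Random Variables, with Applications," *Ann. Math. Statist.* **38**, 1466–1474.

GILBOA, I., AND SCHMEIDLER, D. (1995). "Case-Based Decision Theory," *Q. J. Econ.* **110**, 605–639.

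GILBOA, I., AND SCHMEIDLER, D. (1996). "Case-Based Optimization," *Games Econ. Behav.* **15**, 1–26.

GUERDJIKOVA, A. (2008). "Case-Based Learning with Different Similarity Functions," *Games Econ. Behav.* **63**, 107–132.

LAI, T. L., AND ROBBINS, H. (1985). "Asymptotically Efficient Adaptive Allocation Rules," *Adv. Appl. Math.* **6**, 4–22.

ROBBINS, H. (1952). "Some Aspects of the Sequential Design of Experiments," *Bull. Amer. Math. Soc.* **58**, 527–535.

SHINRIKI, M., KONO, Y., AND TAKAHASHI, T. (2026). "Satisficing as Competitive Bayesian Weighting: A Minimal Model of Goal-Directed Choice under an Unattained Target," arXiv:2611.07270.

TAMATSUKURI, A., AND TAKAHASHI, T. (2019). "Guaranteed Satisficing and Finite Regret: Analysis of a Cognitive Satisficing Value Function," *BioSystems* **180**, 46–53; arXiv:1812.05795.
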